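# Information Cascades with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents who learn from a public record of earlier actions can cascade on the wrong action. For binary symmetric signals and a record that already contains errors, Le, Subramanian and Berry showed that a planner can sometimes raise long-run welfare by flipping entries independently at random. We keep their model and allow the flips to be correlated. The flips are still drawn without looking at any action, from a law known to the agents. For every signal quality in $(1/2,1)$ and every error rate in $(0,1/2)$, we show that an arbitrarily small flip rate can then benefit all but finitely many agents. At the flip rate identified by Le et al., non-stationary noise brings long-run welfare arbitrarily close to its full-information value. When two agreeing records suffice to start a cascade, we find the smallest rate at which this is possible. We also give a stationary noise, with a possibly larger rate, that reaches long-run error $\delta$ while harming $(1+o(1))\log(1/\delta)/D$ agents, where $D$ is the Kullback–Leibler information in one report. No public disclosure policy harms fewer, to first order.

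**Index Terms**

Bayesian Learning, Information Cascades, Herding, Correlated Noise, Sequential Testing.

## I. Introduction

Suppose that customers arrive at a website one at a time, each with a private hint about the quality of a product and a list of what earlier customers did. Once the list leans far enough in one direction, a rational customer follows it and disregards the hint. This is an *information cascade* [2], [3]. Actions taken in a cascade carry no information about the product, so a few misleading hints at the start can mislead everyone who comes later.

Le, Subramanian and Berry [1] studied this process when the list contains errors. Their main result is that a planner can sometimes help all but finitely many agents by adding more errors. The planner flips each entry independently with a fixed probability, and the optimal probability is either zero or one explicit value. The gain occurs only for some parameters, and a wrong cascade remains fairly likely.

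In this paper we show that both limitations come from the independence of the flips. Our planner draws the whole pattern of flips in advance, and never reads, stores or delays a report. Correlation helps because a cascading agent's action is predictable, so that agent's entry carries information about the noise. Correlated noise can therefore hide evidence while it accumulates, and a later cascade can make the evidence readable.

### A. Contributions

Throughout we use the model of [1], with two equally likely states, binary symmetric signals and a common database.

First, we bound the best long-run welfare attainable when every entry is flipped with probability at most $s$ (Theorem 1). For all model parameters and every $s>0$, it is strictly higher than with i.i.d. flips. At the positive rate identified in [1], the loss relative to full information can be made arbitrarily small. In the low-noise region of [1], we find the exact rate at which this becomes possible, and determine the optimal loss at every rate within a factor of two. The noise used here is non-stationary, and its benefit may arrive very late.

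Second, we determine to first order how many agents must be harmed to reach a small long-run error (Theorem 2). The lower bound covers all public disclosure policies. It is attained by a stationary noise, and also by a noise that touches only logarithmically many entries. Their rates are below the error probability of a private signal, but may exceed the rate in Theorem 1.

Finally, we show that the planner of [1] can approach full-information welfare simply by drawing the flip probability in secret from a suitable finite subset of $(0,1/2)$ (Theorem 3).

Section II gives the model and Section III its basic properties. Sections IV–VI present the three theorems, and Section VII concludes. The longer proofs are in the appendices.

### B. Related work

The closest result is Theorem 3 of [1], restated in Section III-B. Similar non-monotone effects were found by Poojary and Berry [6] for fake agents, and by Liu and Rahimian [7] for randomized response with binary signals. These works perturb records independently. Property 1 below gives a ceiling on what any such perturbation of the reports can achieve in our model, and all three of our theorems pass it.

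A second line of work gives the planner stronger tools. Sgroi [5] has an initial group of "guinea pigs" act on their own signals. Koh and Li [10], in a model of learning from outcomes, approach efficiency by a long silence followed by disclosure. Kremer, Mansour and Perry [11] use private recommendations, and Peres et al. [12] use agents who occasionally ignore the history. The value of collecting evidence before releasing it is thus known. Our contribution is to obtain it from blind flips, and to find what this costs.

In other models, strong dependence or uncertainty in the noise is an obstacle. Zhao [8] characterizes learning with unbounded signals under weakly dependent garbling, and shows by example that strong dependence can prevent it. Jackson, Malladi and McAdams [9] show that uncertainty about the noise can prevent learning from relayed messages.

Our proofs borrow several ideas. These are the martingale analysis of herding [4], Wald's sequential test [13], masking by a random key [15], holding a belief at a decision threshold as in Bayesian persuasion [14], and placing exploration in a random slot as in [16].

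## II. Model

We write all binary quantities as $\pm1$. The value $V$ of the item is uniform on $\{\pm1\}$. Agent $n=1,2,\ldots$ receives the signal $S_n=V\xi_n$, where $\mathbb P[\xi_n=1]=p\in(1/2,1)$, and chooses an action $A_n$. Buying ($A_n=1$) pays $V/2$, and not buying pays $0$. The action generates the *report* $R_n=A_nE_n$, where $\mathbb P[E_n=-1]=\epsilon\in(0,1/2)$. The variables $V,\xi_n,E_n$ are mutually independent.

The planner has a private random *seed*, independent of all these variables.

**Definition 1.** A *noise* is a sequence $(Z_n)$ of signs determined by the seed. Its *rate* is $\sup_n\mathbb P[Z_n=-1]$. The $n$th entry of the database is $O_n=R_nZ_n$.

Agent $n$ knows the law of the noise, sees $S_n$ and $\mathcal H_{n-1}=(O_1,\ldots,O_{n-1})$, and maximizes expected payoff. An indifferent agent follows the private signal. The model of [1] is the case of i.i.d. $Z_n$.

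For comparison we use a larger class of interventions.

**Definition 2.** A *public policy* posts, in place of $O_n$, any message determined by $R_1,\ldots,R_n$ and the seed. It is *memoryless* if the message is obtained by passing $R_n$ through a channel with fresh randomness. This channel may depend on $n$ and $\mathcal H_{n-1}$.

Let $e_n=\mathbb P[A_n\ne V]$. The welfare of agent $n$ is
$$E[\pi_n]=\tfrac14-\tfrac12e_n,$$
and full information would give $1/4$. We therefore state results in terms of $e_n$.

Logarithms are natural. Put
$$a=p(1-\epsilon)+(1-p)\epsilon,\qquad b=2a-1,\qquad \beta=2p-1,$$
$$L=\log\frac p{1-p},\qquad w=\log\frac a{1-a},\qquad k=\lfloor L/w\rfloor+1,\qquad \chi(x)=\frac1{1+\exp x}.$$
Then $0<w<L$, $k\ge2$ and $(k-1)w\le L<kw$. The integer $k$ is the cascade threshold of [1], and $k=2$ is the *low-noise region* of that paper.

## III. Bayesian updates, cascades and decoding

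### A. Bayesian updates

Fix a public policy. Let $\mu_n=E[V\mid\mathcal H_n]$ and $g_n=(1-|\mu_n|)/2$. A log-likelihood ratio $x$ for $V$ corresponds to the posterior mean $\tanh(x/2)$, and $\beta=\tanh(L/2)$.

If $|\mu_{n-1}|\le\beta$, then $A_n=S_n$ and we call agent $n$ *free*. Otherwise the agent *cascades*, and $A_n=\operatorname{sgn}\mu_{n-1}$. Which case holds can be read from $\mathcal H_{n-1}$. Thus
$$e_n=E\min\{g_{n-1},1-p\}.\tag{1}$$
Since $\mu_n$ is a martingale, $\min\{g_n,1-p\}$ is a bounded supermartingale. Hence $e_n$ is non-increasing, with a limit $e_\infty$. Moreover, $e_\infty$ is at most the error of any estimate of $V$ computed from finitely many entries.

An observer who knows the seed and $R_1,\ldots,R_n$ has log-likelihood ratio
$$\lambda_n=w\sum_{i\le n,\ i\text{ free}}R_i .$$
We have $\mu_n=E[\tanh(\lambda_n/2)\mid\mathcal H_n]$ and $|\lambda_n|\le nw$. So the first $k$ agents are free under every policy.

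### B. Independent noise

Without intervention, a permanent cascade starts when the sum of the entries reaches $\pm k$. The limiting error is
$$e^\circ=\chi(kw).$$
For $1\le j\le k$, define $s_j\in(0,1/2)$ by
$$(1-2s_j)\tanh\frac{jw}2=\tanh\frac{jL}{2k}.\tag{2}$$
Equivalently,
$$-\log(1-2s_j)=\int_{L/k}^{w}\frac{j}{\sinh(jx)}\,dx,\tag{3}$$
which shows that $s_1>s_2>\cdots>s_k$.

In this notation, Theorem 3 of [1] says that the best i.i.d. noise has rate $0$ or $s_1$. The latter gives $e_\infty=\chi(L+L/k)$, which improves on $e^\circ$ exactly when $kw<L+L/k$. Asymmetric or adaptive channels cannot go much further.

**Property 1.** *Under every memoryless policy, $e_n\ge\bar e:=\chi(L+w)$ for all $n$.*

*Proof.* The public log-likelihood ratio does not move after a cascading agent. After a free agent it moves by at most $w$, from a point of $[-L,L]$. Its absolute value therefore never exceeds $L+w$. Now apply (1). □

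### C. Cascading properties

With correlated noise a cascade can end. However, if some agent gains from the database, then with positive probability no further evidence is ever collected. Let $\mathcal F_n$ be the event that no agent $m\ge n$ is free, and let $g_\infty=\lim g_n$.

**Lemma 1.** *Under every public policy and for every $n\geq1$,*
$$e_n\ge(1-p)(1-\mathbb P[\mathcal F_n])+E[g_\infty;\mathcal F_n],\tag{4}$$
$$e_\infty\ge E[g_\infty;\mathcal F_n]\ge E[\chi(|\lambda_{n-1}|);\mathcal F_n].\tag{5}$$

*Proof.* Stop the supermartingale $\min\{g_m,1-p\}$ at the first $m\ge n-1$ with $g_m\ge1-p$. This time is infinite exactly on $\mathcal F_n$, where $g_\infty\le1-p$. Optional stopping gives (4), and letting the index tend to infinity in (1) gives the first inequality of (5).

Next, $E[g_\infty;\mathcal F_n]$ is the probability that $\mathcal F_n$ occurs and $\operatorname{sgn}\mu_\infty\ne V$. Condition on the seed and all reports. These determine $\mathcal F_n$ and $\mu_\infty$, and on $\mathcal F_n$ they give the log-likelihood ratio $\lambda_{n-1}$. On that event, any guess is wrong with conditional probability at least $\chi(|\lambda_{n-1}|)$. □

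In particular, $e_\infty>0$ under every public policy. This follows from (5) if some $\mathcal F_n$ has positive probability, and from (4) otherwise. Full-information welfare can thus only be approached.

### D. Learning the noise

We use two elementary facts about an arbitrary noise. The first is that, because of $E_n$, each entry takes either value with probability at least $\epsilon$, conditionally on $V$, the seed and the earlier entries.

The second concerns majority votes. Let $W_n$ be signs with conditional mean $m>0$ given the past, and select indices by a rule that uses only earlier entries. Then
$$\mathbb P[\text{at least $M$ are selected, and the first $M$ sum to at most }0]\le\exp(-Mm^2/2).\tag{6}$$
Indeed, by Hoeffding's lemma [17], the product of $\exp(m^2/2-mW_n)$ over the selected indices is a supermartingale. We write $\rho=\exp(-b^2/2)$.

**Lemma 2.** *Let $\mathcal A,\mathcal B$ be events of positive probability, determined by $V$ and the seed. Suppose that at $r$ fixed positions $t\le n$, and for every history, $E[O_t\mid\mathcal H_{t-1},\mathcal A]$ and $E[O_t\mid\mathcal H_{t-1},\mathcal B]$ differ by at least $\Delta$. Then*
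$$E\big[\mathbb P[\mathcal B\mid\mathcal H_n]\,\big|\,\mathcal A\big]\le\sqrt{\mathbb P[\mathcal B]/\mathbb P[\mathcal A]}\;\exp(-r\Delta^2/8).$$

*Proof.* Let $P$ and $Q$ be the laws of $\mathcal H_n$ given $\mathcal A$ and $\mathcal B$. The posterior of $\mathcal B$ at a history $h$ is at most $\min\{1,y\}\le\sqrt y$, where $y=\mathbb P[\mathcal B]Q(h)/(\mathbb P[\mathcal A]P(h))$. It remains to bound $\sum_h\sqrt{P(h)Q(h)}$. Sum out the positions from last to first. Each contributes a factor at most $1$, and each of the $r$ given positions contributes at most $\sqrt{1-\Delta^2/4}\le\exp(-\Delta^2/8)$. □

We use this lemma to identify a hidden variable $\Theta$ with finitely many values. Its most likely value given $\mathcal H_n$ is wrong with probability at most
$$\sum_{i\ne j}E\big[\mathbb P[\Theta=i\mid\mathcal H_n]\,\mathbb P[\Theta=j\mid\mathcal H_n]\big].\tag{7}$$
Each term is symmetric in $i,j$ and equals $\mathbb P[\Theta=j]\,E[\mathbb P[\Theta=i\mid\mathcal H_n]\mid\Theta=j]$.

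The next lemma removes a mask, whether or not the agents are cascading.

**Lemma 3.** *Consider a window of $2M$ consecutive pairs of entries, in which the first entry of each pair is never flipped. Suppose that, on an event $\mathcal A$ determined by the seed, every second entry is multiplied by the same sign $C$. From the database up to the end of the window and any estimate $\hat U$, one can compute $\hat V$ with*
$$\mathbb P[\hat V\ne V\mid\mathcal A]\le\mathbb P[\hat U\ne VC\mid\mathcal A]+2\rho^M.$$

*Proof.* If the first agent of a pair is free, that agent's entry is $V\xi_nE_n$, a vote on $V$. Otherwise the entry is $A_nE_n$ with $A_n$ known, and the public belief does not change. The second agent then cascades too, and on $\mathcal A$ we obtain $A_{n+1}O_{n+1}=CE_{n+1}$, a vote on $C$.

If there are at least $M$ votes on $V$, output the majority of the first $M$. Otherwise output $\hat U$ times the majority of the first $M$ votes on $C$. Apply (6) to each kind of vote, noting that $1-2\epsilon\ge b$. □

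## IV. How much noise is enough?

Let $e^*(s)$ be the infimum of $e_\infty$ over all noises of rate at most $s$. The supremum of asymptotic welfare at this rate is $1/4-e^*(s)/2$. Put $\hat s=s_2$ if $k$ is even, and $\hat s=s_1$ if $k$ is odd.

**Theorem 1.** *For all $p\in(1/2,1)$, $\epsilon\in(0,1/2)$ and $s\in[0,1]$,*
$$\big(a^k+(1-a)^k\big)\Big(1-\frac s{s_k}\Big)^{+}e^\circ\;\le\;e^*(s)\;\le\;\Big(1-\frac s{\hat s}\Big)^{+}e^\circ.$$
*The upper bound is approached by non-stationary noises that touch only finitely many entries.*

The upper bound is proved in Appendix A. The noise first makes a cascade start with the public belief barely past the threshold. It then waits for a random time, ends the cascade, collects many masked reports and removes the mask. These last steps flip many entries, but their timing is so uncertain that each particular entry is rarely flipped.

*Proof of the lower bound.* The first $k$ agents are free. By (1),
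$$1-p-e_{k+1}=\tfrac12E(|\mu_k|-\beta)^+\ge\tfrac12\sum_{\sigma=\pm1}E[\sigma V-\beta;\,O_1=\cdots=O_k=\sigma]=E\varphi(I),\tag{8}$$
where $I$ is the number of flips among the first $k$ entries and
$$\varphi(j)=(1-p)a^{k-j}(1-a)^j-p\,a^j(1-a)^{k-j}.$$

The function $\varphi(j)$ is a positive multiple of $\sinh((kw-L)/2-jw)$, so it is negative for $j\ge1$. Its second difference at $j$ is $2(\cosh w-1)\varphi(j)$. Hence $\varphi$ is concave on $\{0,\ldots,k\}$ and lies above its chord. Direct calculation, using (2), gives
$$\varphi(0)-\varphi(k)=a^k-(1-a)^k=\varphi(0)/s_k,\qquad \varphi(0)=\big(a^k+(1-a)^k\big)(1-p-e^\circ)>0.$$
Since $E[I]\le ks$, we conclude that
$$1-p-e_{k+1}\ge\varphi(0)(1-s/s_k).\tag{9}$$

Let $x=E[g_\infty;\mathcal F_{k+1}]$. As $|\lambda_k|\le kw$, (5) gives $e_\infty\ge x\ge e^\circ\,\mathbb P[\mathcal F_{k+1}]$. Then (4) gives
$$1-p-e_{k+1}\le(1-p)\mathbb P[\mathcal F_{k+1}]-x\le\frac{1-p-e^\circ}{e^\circ}\,e_\infty.$$
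Combining this with (9) proves the bound. □

**Corollary 1.** *For all $p\in(1/2,1)$ and $\epsilon\in(0,1/2)$:*

1) *For every $s>0$, some noise of rate at most $s$ makes all but finitely many agents strictly better off than every i.i.d. noise of rate at most $s$, including no noise.*
2) *At the rate $s_1$ of [1], the supremum of asymptotic welfare is $1/4$.*
3) *If $k=2$, this supremum is $1/4$ if and only if $s\ge s_2$. For $s<s_2$, the bounds of Theorem 1 differ by a factor less than $2$.*

*Proof.* An i.i.d. noise of rate below $s_1$ lowers $w$ without changing $k$, so its errors are all at least $e^\circ$. For $0<s<s_1$ we have $e^*(s)<e^\circ$. For $s\ge s_1$ we have $e^*(s)=0<\bar e$, and Property 1 applies. This proves 1) and 2). For 3), note that $\hat s=s_k$ and $a^2+(1-a)^2>1/2$. □

Table I evaluates these results on the example $p=0.7$, $\epsilon=0.15$ of [1], where $k=2$.

| Added noise | Rate | Asymptotic welfare |
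|---|---|---|
| None | $0$ | $0.130$ |
| Best i.i.d. noise [1] | $s_1\approx0.127$ | $0.140$ |
| Correlated noise | $s_2\approx0.115$ | arbitrarily close to $0.250$ |

Table I: Welfare with independent and correlated flips.

For general $k$, the critical rate $\inf\{s:e^*(s)=0\}$ lies in $[s_k,\hat s]$. In (3), the integrand for $j=k$ is at least $2L/\sinh(2L)$ times the integrand for $j=1$, because $\sinh x\ge x$ and $kx<2L$. Concavity of $1-\exp(-y)$ then gives
$$s_k\ge\frac{2L}{\sinh(2L)}\,s_1.$$
So the critical rate is determined up to a factor that depends only on $p$ and tends to $1$ as $p\downarrow1/2$.

## V. Correlated noise versus guinea pigs

We now count the early agents who pay for the long-run gain. Call an agent *harmed* if that agent's welfare is strictly lower than without intervention. Let $D=bw$, the Kullback–Leibler divergence between the laws of a free agent's report in the two states.

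A noise has a *hidden level* if the planner draws a number once, in secret, and then flips the entries independently with that probability. Such a noise is stationary.

**Theorem 2.** *For all $p\in(1/2,1)$ and $\epsilon\in(0,1/2)$ there are $c,\delta_0>0$ such that the following hold for $0<\delta<\delta_0$ and $\ell=\log(1/\delta)$.*

1) *There is a noise with a two-valued hidden level and rate below $1-p$ such that $e_\infty\le\delta$ and*
$$e_n<\bar e\quad\text{for all }n\ge\ell/D+c\sqrt\ell.\tag{10}$$
*These agents are strictly better off than under every memoryless policy.*

2) *There is also a noise of rate below $1-p$ that satisfies (10), touches only the first $c\ell$ entries, and gives $e_n\le\delta$ for all $n>c\ell$.*

3) *Every public policy with $e_\infty\le\delta$ harms every agent $n$ with $k<n\le\ell/D-c\sqrt\ell$.*

Parts 1) and 2) are proved in Appendix B. Both start from a noise that inverts the whole database with probability just below $1-p$. Doubt about the inversion keeps agents free until the count of entries is very lopsided. They thereby carry out a sequential probability ratio test.

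*Proof of 3).* By (8), without intervention every agent $n>k$ has error at most $1-p-\varphi(0)$. If such an agent is not harmed, then (4) gives $\mathbb P[\mathcal F_n]\ge f$, where $f=\varphi(0)/(1-p)>0$.

The variable $V\lambda_{n-1}/w$ is the sum of $\xi_iE_i$ over the free agents $i<n$. It equals $b$ times their number plus a martingale of variance at most $n$. By Chebyshev's inequality, $|\lambda_{n-1}|\le nD+w\sqrt{2n/f}$ outside an event of probability at most $f/2$. Hence (5) gives
$$\delta\ge\frac f4\exp\big(-nD-w\sqrt{2n/f}\big).$$
For large enough $c$, this fails whenever $n\le\ell/D-c\sqrt\ell$. □

The least possible number of harmed agents is therefore $\ell/D+O(\sqrt\ell)$, and blind noise attains it.

For comparison, consider $M$ guinea pigs, as in [5] and [1, Sec. VI], and let $X=\sum_{i\le M}\xi_iE_i$. The limiting error lies between $\mathbb P[X\le-k]$ and $\mathbb P[X\le0]$. By Cramér's theorem it is $\exp(-MD_0+o(M))$, where $D_0=\log\cosh(w/2)$. That scheme thus harms $(1+o(1))\ell/D_0$ agents. Since $D=w\tanh(w/2)$, and $\tanh$ is increasing and strictly concave on $[0,\infty)$, we have $2<D/D_0<4$. For small $\delta$, guinea pigs harm more than twice as many agents as necessary.

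## VI. Noise levels below one half

The noise of Theorem 2 sometimes inverts nearly every entry. Inversion is not needed to approach full-information welfare. Uncertainty among the noise levels allowed in [1] is enough.

**Theorem 3.** *For all $p\in(1/2,1)$, $\epsilon\in(0,1/2)$ and $\delta>0$, there is a finite subset of $(0,1/2)$ such that a hidden level drawn uniformly from it gives $e_\infty\le\delta$.*

The proof is in Appendix C. The levels approach $1/2$ on widely separated scales. When the entries first show a significant bias, many noisier levels can still explain it as chance. Agents therefore keep following their signals. This noise has rate close to $1/2$ and acts very slowly.

## VII. Conclusions and future work

In the binary cascade model with a noisy database, independent flips give a limited gain for some parameters. Correlated flips give a gain for all parameters and at every positive rate, and they approach full-information welfare at the rate found in [1]. When rates up to $1-p$ are allowed, they do so while harming as few agents as any public policy, to first order.

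We have not found the exact critical rate for $k\ge3$. Theorems 1 and 2 place it in $[s_k,\min\{\hat s,1-p\}]$. We also do not know whether stationary noise can attain the upper bound of Theorem 1, or how far the results extend beyond binary symmetric signals.

## Appendix A: Proof of the upper bound in Theorem 1

The case $s=0$ is trivial. Let $s>0$, and fix $0<\nu<\min\{1,s/\hat s\}$ and $\zeta\in(0,1)$. It suffices to construct a noise of rate at most $s$ with
$$e_\infty\le(1-\nu)e^\circ+7\zeta.\tag{11}$$
Let $d=2$ if $k$ is even and $d=1$ otherwise, so that $\hat s=s_d$.

*The noise.* The first $N$ entries are divided into blocks of length $d$. They are followed by $J$ consecutive slots, each of length $r+5M$. Let $t_j$ be the last index before slot $j$.

The planner draws a mode $\Theta$, with $\mathbb P[\Theta=0]=1-\nu$ and $\mathbb P[\Theta=j]=\nu/J$ for $1\le j\le J$. In mode $0$ nothing is flipped. In mode $j\ge1$, each initial block is flipped as a whole with probability $q$, independently. The only other flips are in slot $j$, which has three parts:

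1) The first $r$ entries are multiplied by independent fair signs.
2) The next $M$ entries are all multiplied by one fresh fair sign $C$.
3) The last $4M$ entries form $2M$ pairs, and the second entry of each pair is multiplied by $C$.

Choose $J\ge1/s$, then $M$ with $\rho^M\le\zeta$, and then an even $N$ with $(1-\epsilon^{2k})^{\lfloor N/(2k)\rfloor}\le\zeta$. In Step 2 we choose $q\in(s_d,1/2)$ with $\nu q\le s$, independently of $r$. We choose $r$ last. An initial entry is flipped with probability $\nu q$, and a later one with probability at most $1/J$. So the rate is at most $s$.

*Step 1: the first cascade.* Let $h_n=\sum_{i\le n}O_i$, and let $T$ be the first $n$ with $|h_n|=k$. A run of $2k$ entries equal to $+1$ forces $T$ to have occurred. Hence $\mathbb P[T>N\mid\Theta]\le\zeta$.

Given $\Theta\ne0$, take a block, or the start of a block, written by free agents and having sum $h$. Taken alone, it gives $V$ the posterior mean $(1-2q)\tanh(hw/2)$. A complete unanimous block therefore has log-likelihood ratio $\pm\psi$, where
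$$\tanh(\psi/2)=(1-2q)\tanh(dw/2).$$
By (2), $0<\psi<dL/k$, and $\psi\to dL/k$ as $q\downarrow s_d$. When $d=2$, a split block has log-likelihood ratio $0$, and a half block has one of absolute value less than $\psi$.

We claim that all agents $n\le\min\{T,N\}$ are free. Suppose that agents $1,\ldots,n$ are free, with $n<\min\{T,N\}$. The log-likelihood ratio of $\mathcal H_n$ is bounded as follows.

- Given $\Theta=0$, its absolute value is $w|h_n|\le(k-1)w\le L$.
- Given $\Theta\ne0$ and $d\mid n$, its absolute value is $\psi|h_n|/d<L$.
- Given $\Theta\ne0$, $d=2$ and $n$ odd, parity gives $|h_{n-1}|\le k-2$. Its absolute value is then at most $\psi(k-2)/2+\psi<L$.

Since $\mu_n$ is an average of the conditional means, $|\mu_n|\le\beta$. The claim follows by induction.

Suppose now that $T\le N$, and let $\sigma=\operatorname{sgn}h_T$. By parity, $T$ ends a block. Therefore
$$E[\sigma V\mid\mathcal H_T,\Theta=0]=\beta+\kappa,\qquad E[\sigma V\mid\mathcal H_T,\Theta=j]=\beta-\eta\quad(j\ge1),\tag{12}$$
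where $\kappa=\tanh(kw/2)-\beta>0$ and $\eta=\beta-\tanh(k\psi/(2d))\in(0,\beta)$. Note that $\eta\to0$ as $q\downarrow s_d$.

*Step 2: the cascade lasts until the chosen slot.* Suppose that agents $T+1,\ldots,n$ all cascade on $\sigma$. Their entries are $\sigma E_iZ_i$. Given $\Theta$ and $\mathcal H_T$, these are independent of $V$, because $T$ ends a block. So (12) holds with $\mathcal H_n$ in place of $\mathcal H_T$. Agent $n+1$ then also cascades on $\sigma$ provided that
$$Y_n:=\frac{\mathbb P[\Theta\ne0\mid\mathcal H_n]}{\mathbb P[\Theta=0\mid\mathcal H_n]}<\frac\kappa\eta.$$

Every entry has conditional probability at least $\epsilon$. Thus for $n\le N$,
$$Y_n\le B:=\epsilon^{-N}\nu/(1-\nu).$$
For $n>N$, let $\Lambda_n$ be the likelihood ratio of $(E_iZ_i)_{N<i\le n}$ under $\Theta\ne0$ against $\Theta=0$. Under either hypothesis this sequence is independent of $\mathcal H_N$. Hence $Y_n=Y_N\Lambda_n$ while the cascade lasts.

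Given $\Theta=0$, $\Lambda_n$ is a nonnegative martingale of mean $1$. Up to time $t_j$ it has the same law given $\Theta=j$. By the maximal inequality, given $\Theta=j$, it stays below $1/\zeta$ up to $t_j$ with probability at least $1-\zeta$.

Now fix $q$ so close to $s_d$ that $\nu q\le s$ and $B/\zeta<\kappa/\eta$. Let $\mathcal P_j$ be the event that $T\le N$ and agents $T+1,\ldots,t_j$ all cascade on $\sigma$. For every $r$ and every $j\geq1$, we have shown that
$$\mathbb P[\mathcal P_j\mid\Theta=j]\ge1-2\zeta.$$

*Step 3: the mode becomes known.* Consider the first $r$ entries of slot $j$. Given $\Theta=j$, each has conditional mean $0$. Given $\Theta=i\ne j$ and $V=v$, the conditional mean is $bv$ for a free agent and $\pm(1-2\epsilon)$ for a cascading one. Lemma 2, with $\Delta=b$, shows that
$$E\big[\mathbb P[\Theta\ne j\mid\mathcal H_n]\,\big|\,\Theta=j\big]\to0\quad\text{as }r\to\infty,$$
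uniformly in $n\ge t_j+r$.

Let $\mathcal Q_j$ be the event that the posterior odds of $\Theta\ne j$ at time $t_j+r$ are at most $\epsilon^M\eta$. Choose $r$ so large that $\mathbb P[\mathcal Q_j\mid\Theta=j]\ge1-\zeta$ for all $j\ge1$. Every term of (7) involves a nonzero mode. We may therefore also require that the most likely mode at the end of the last slot is wrong with probability at most $\zeta$.

*Step 4: the next $M$ agents are free.* Work on $\mathcal P_j\cap\mathcal Q_j$ and put $u=t_j+r$. One entry multiplies the odds of $\Theta\ne j$ by at most $1/\epsilon$. So $\mathbb P[\Theta\ne j\mid\mathcal H_n]\le\eta$ for $u\le n\le u+M$.

Given $\Theta=j$, the conditional mean of $\sigma V$ is $\beta-\eta$ at time $t_j$. The first $r$ entries of the slot are independent fair signs and do not change it. If agents $u+1,\ldots,n$ are free, with $n\le u+M$, their entries are $(VC)\xi_iE_i$. These do not change it either, because $VC$ is independent of $(V,\mathcal H_u)$. Hence
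$$|\mu_n|\le(\beta-\eta)+\eta=\beta.$$
By induction, agents $u+1,\ldots,u+M$ are all free.

*Step 5: decoding.* Let $\hat U_j$ be the majority of these $M$ entries. By Steps 2–4 and (6),
$$\mathbb P[\hat U_j\ne VC\mid\Theta=j]\le3\zeta+\rho^M\le4\zeta.$$
The first entry of each pair in slot $j$ is unflipped in every mode, so Lemma 3 applies. It gives an estimate $\hat V_j$ whose error given $\Theta=j$ is at most $6\zeta$.

Let $\hat V_0=\sigma$ if $T\le N$, and $\hat V_0=1$ otherwise. By (12), its error given $\Theta=0$ is at most $e^\circ+\zeta$. After the last slot, an agent can find the most likely mode and use the corresponding estimate. This proves (11). □

## Appendix B: Proof of parts 1) and 2) of Theorem 2

*Step 1: a single coin.* Let $K=\lceil\ell/w\rceil$, and take $\delta$ small enough that $(K-1)w>L$. Choose $q$ with
$$\tanh\frac{(K-1)w}2<\frac\beta{1-2q}<\tanh\frac{Kw}2.\tag{13}$$
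Such $q$ form an open interval inside $(0,1-p)$. First consider the noise $Z_n=C$ for all $n$, where $\mathbb P[C=-1]=q$.

The sign $U=VC$ is uniform and independent of $C$. A free agent's entry is $U\xi_nE_n$, and a cascading agent's entry satisfies $A_nO_n=CE_n$. The likelihood of a history thus factors into a function of $U$ and a function of $C$. Since $V=UC$,
$$\mu_n=\tanh\Big(\frac{hw}2\Big)\tanh\Big(\frac12\log\frac{1-q}q+\frac{h'}2\log\frac{1-\epsilon}\epsilon\Big).\tag{14}$$
Here $h$ is the sum of the free agents' entries, and $h'$ is the sum of $A_iO_i$ over the cascading agents. By excluding countably many $q$, we may assume that (14) differs from $\pm\beta$ for all integers $h,h'$.

When $h'=0$, the second factor in (14) is $1-2q$. By (13), agents are therefore free up to the first time $T$ at which $|h|=K$. They then cascade on $\sigma=\operatorname{sgn}h$, at least as long as $h'\ge0$. Gambler's ruin and Hoeffding's inequality give
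$$\mathbb P[\sigma\ne U]=\chi(Kw)<\delta,\qquad \mathbb P[T>m]\le\exp\Big(-\frac{(mb-K)^2}{2m}\Big)\quad(m>K/b).\tag{15}$$

*Step 2: the agents who gain.* Let $\mathcal G$ be the event that all partial sums of $CE_{T+1},\ldots,CE_{T+r}$ are nonnegative. It can be read from $\mathcal H_{T+r}$, because the cascade continues until the first negative partial sum. By (6), $\mathbb P[\mathcal G,\,C=-1]\le\rho^r$. Given $C=1$, the partial sums ever become negative with probability $\epsilon/(1-\epsilon)$. As $q<1-p$,
$$\mathbb P[\mathcal G^c]\le q+(1-q)\frac\epsilon{1-\epsilon}\le\frac{1-a}{1-\epsilon}.$$

Agent $m+r+1$ could play $\sigma$ on $\{T\le m\}\cap\mathcal G$ and follow the private signal otherwise. Hence
$$e_{m+r+1}\le\frac{(1-p)(1-a)}{1-\epsilon}+\mathbb P[T>m]+\rho^r+\delta.\tag{16}$$
Since $pa+(1-p)(1-a)<a<1-\epsilon$, the first term is strictly less than
$$\bar e=\frac{(1-p)(1-a)}{pa+(1-p)(1-a)}.$$
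The gap depends only on $p$ and $\epsilon$. Take $m=\lceil K/b+c_1\sqrt K\rceil$. By (15), constants $c_1,r,\delta_0$ depending only on $p,\epsilon$ make each remaining term of (16) less than a third of this gap. Then $e_{m+r+1}<\bar e$ and $m+r+1=\ell/D+O(\sqrt\ell)$. As $e_n$ is non-increasing, (10) follows.

*Step 3: proof of 1).* The single coin need not give a small limiting error, since the agents may stop learning about $C$. We modify it as follows. If $C=1$, nothing is flipped. If $C=-1$, entries are flipped independently with probability $1-\eta$, where $0<\eta<1/2$. This is a two-valued hidden level, with rate $q(1-\eta)<1-p$.

Fix $N\ge m+r$ such that $\chi(Kw)+\mathbb P[T>N]<\delta$ when $\eta=0$. We claim that for small $\eta$, agents $1,\ldots,N+1$ use the same strategies as for $\eta=0$. Suppose this holds for the first $n\le N$ agents. Then the law of $(V,C,\mathcal H_n)$ is continuous at $\eta=0$. So is $\mu_n$ at each of the finitely many histories, all of which have positive probability. Since $|\mu_n|\ne\beta$ at $\eta=0$, the claim extends to agent $n+1$.

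We can therefore fix $\eta>0$ so that $e_{m+r+1}<\bar e$ still holds, and some $\hat U$ computed from $\mathcal H_N$ still satisfies $\mathbb P[\hat U\ne VC]<\delta$. In particular, (10) holds.

Given $V$, $C=1$ and a history, the mean of the next entry has absolute value $b$ or $1-2\epsilon$, according to whether the agent is free. Given $C=-1$ and either value of $V$, this absolute value is multiplied by $1-2\eta$. The means thus differ by at least $2\eta b$ at every position. By Lemma 2 and (7), there are estimates $\hat C_n$ of $C$ whose error tends to $0$. Using $\hat U\hat C_n$ to estimate $V$ gives $e_\infty<\delta$.

*Step 4: proof of 2).* By (15), there is $N=O(\ell)$ with $N\ge m+r$ and $\mathbb P[T>N]\le\delta$. Choose $M=O(\ell)$ with $\rho^M\le\delta$. Use the single coin on the first $N$ entries, then the window of Lemma 3 with the same $C$, and no flips afterwards.

The rate is $q<1-p$. Step 2 is unaffected, so (10) holds. Take $\hat U=\sigma$ when $T\le N$, and $\hat U=1$ otherwise. Lemma 3 gives $e_n\le4\delta$ for all $n>N+4M$. Replacing $\delta$ by $\delta/4$ and enlarging $c$ completes the proof. □

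## Appendix C: Proof of Theorem 3

Fix positive integers $K,J$ and $x\in(0,1)$. Let $\Theta$ be uniform on $\{1,\ldots,J\}$. Given $\Theta=j$, flip entries independently with probability $(1-\theta_j)/2$, where $\theta_j=x^j$.

Put $m_t(v)=bv$ if agent $t$ is free, and $m_t(v)=(1-2\epsilon)A_t$ otherwise. Then $m_t(v)$ is a function of $\mathcal H_{t-1}$. Its absolute value lies in $[b,1]$ and does not depend on $v$. Given $V=v$ and $\Theta=i$, the entry $O_t$ has conditional mean $\theta_im_t(v)$. The means at two levels $i\ne j$ therefore differ by at least $b|\theta_i-\theta_j|$, whatever the two values of $V$.

Let $Q$ be the uniform law on $\{\pm1\}^n$. Given $V=v$ and $\Theta=i$, the density of $\mathcal H_n$ with respect to $Q$ is
$$\Lambda_{v,i}=\prod_{t\le n}\big(1+\theta_im_t(v)O_t\big).$$
Successive conditioning gives
$$E_Q\Lambda_{v,i}=1,\qquad E_Q\Lambda_{v,i}^2\le\exp(n\theta_i^2).\tag{17}$$
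Write $\Lambda_i=(\Lambda_{1,i}+\Lambda_{-1,i})/2$ and $\Sigma=\sum_i\Lambda_i$. Then $\mu_n=\sum_i(\Lambda_{1,i}-\Lambda_{-1,i})/(2\Sigma)$.

Fix $j<J$. Splitting this sum at $i=j$, and using $\Lambda_j\le\Sigma$, gives
$$E\big[|\mu_n|\,\big|\,\Theta=j\big]\le\sum_{i<j}E\big[\mathbb P[\Theta=i\mid\mathcal H_n]\,\big|\,\Theta=j\big]+E_Q\frac{\Lambda_j^2}\Sigma+\frac12\sum_{i>j}E_Q|\Lambda_{1,i}-\Lambda_{-1,i}|.\tag{18}$$
Let $n_j=\lceil K/\theta_j^2\rceil$ and $n_j\le n<3n_j$. We bound the three terms as $x\to0$, with $K,J$ fixed, uniformly in such $n$.

For $i<j$, we have $n(\theta_i-\theta_j)^2\ge K(1/x-1)^2\to\infty$. The first sum tends to $0$ by Lemma 2.

For $i>j$, we have $n\theta_i^2\le3(K+1)x^2\to0$. By (17), $\Lambda_{v,i}\to1$ in $L^2(Q)$, so the last sum tends to $0$. It also follows that the event $\mathcal B=\{\Sigma<(J-j)/2\}$ has $Q(\mathcal B)\to0$.

For the middle term, (17) gives $E_Q\Lambda_j^2\le\Gamma:=\exp(3K+3)$. By the Cauchy–Schwarz inequality,
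$$E_Q\frac{\Lambda_j^2}\Sigma\le E_Q[\Lambda_j;\mathcal B]+\frac{2\Gamma}{J-j}\le\sqrt{\Gamma\,Q(\mathcal B)}+\frac{2\Gamma}{J-j}.$$

Thus (18) is at most $2\Gamma/(J-j)+o(1)$. Agent $n+1$ cascades only if $|\mu_n|>\beta$. Applying Markov's inequality twice, we see that given $\Theta=j$, more than half of the agents $n_j+1,\ldots,3n_j$ cascade with probability at most
$$\frac{4\Gamma}{\beta(J-j)}+o(1).$$
Otherwise at least $n_j$ of them are free. Let $\hat V_j$ be the majority of the entries of the first $n_j$ free agents among them, and let it be arbitrary if there are too few. By (6), with mean $b\theta_j$, the probability that there are enough and their majority is wrong is at most $\exp(-n_jb^2\theta_j^2/2)\le\rho^K$.

For fixed $x$, Lemma 2 and (7) show that late agents identify $\Theta$ with error tending to $0$. They can then use the corresponding $\hat V_j$. Bounding the error by $1$ when $\Theta=J$, we obtain
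$$\limsup_{x\to0}e_\infty\le\rho^K+\frac1J+\frac{4\Gamma(1+\log J)}{\beta J}.$$
Choosing $K$ large, then $J$ large, and then $x$ small gives $e_\infty\le\delta$. □
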